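\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\Ba}{\mathbb B}

\begin{document}

\title{Directional H\"older Metric Regularity of Linear Matrix Inequalities:\\ the Possible Orders and Their Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
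We determine how far the order of directional H\"older metric regularity, in the sense of Ngai, Tron and Th\'era, can be improved for linear matrix inequalities. As the size of the matrices varies, the positive best orders are exactly $1$ and the rational numbers in $]0,1/2]$. For $n\times n$ matrices, the infimum of the positive best orders is $2^{-\Theta(n^2)}$, although metric subregularity always holds with Sturm's order $2^{1-n}$. More precisely, this infimum is $2^{-\Theta(nr)}$ over directions of corank at most $r$, for $n\ge5$ and $1\le r\le n$. Our examples have a unique solution and satisfy a global Lipschitz error bound. We also show that regularity of any fixed order $\gamma\le 1/2$ is coNP-hard to recognize, and we draw consequences for the sensitivity analysis of semidefinite programs.
\end{abstract}

\noindent\textbf{Keywords} Directional metric regularity $\cdot$ H\"older metric regularity $\cdot$ Convex multifunction $\cdot$ Linear matrix inequality $\cdot$ \L ojasiewicz inequality

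\noindent\textbf{Mathematics Subject Classification} 49J53; 90C22; 90C31; 14P10

\section{Introduction}

Metric regularity is particularly well understood for multifunctions with closed convex graph between Banach spaces. By the theorem of Robinson \cite{Rob} and Ursescu \cite{Urs}, it holds at $(\bar x,\bar y)$ exactly when $\bar y$ is interior to the range. H\"older metric regularity of such a multifunction, whatever its order, therefore improves automatically to order one. We refer to \cite{BS,DR} for the general theory, and to Frankowska and Quincampoix \cite{FQ} and Lee and Pham \cite{LP} for H\"older regularity without convexity.

When the interiority condition fails, one usually turns to metric subregularity, that is, to error bounds. For a feasible linear matrix inequality (LMI) of size $n$, Sturm \cite{Stu} proved that a H\"older error bound of order $2^{1-n}$ always holds on bounded sets, and that exponential dependence on $n$ is unavoidable. His result has been developed further by Drusvyatskiy and Wolkowicz \cite{DW}, Louren\c co \cite{Lou} and, recently, Nishijima, Li and Louren\c co \cite{NLL}. In these estimates the right-hand side of the inequality is kept fixed.

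Another possibility is to let the right-hand side move, but only near a given direction; see Bonnans and Shapiro \cite{BS}, Arutyunov and Izmailov \cite{AI} and Gfrerer \cite{G13,G14}. In this line, Ngai, Tron and Th\'era \cite{NTT} introduced \emph{directional H\"older metric regularity} of order $\gamma\in\,]0,1]$. For closed convex multifunctions between Asplund spaces they characterized it by a coderivative condition \cite[Theorem 5.1 and Proposition 5.1]{NTT}. They applied the case $\gamma=1$ to constraint systems $y\in g(x)-K$. This leaves the question of which orders actually occur for convex systems. One might hope for an automatic improvement as in the Robinson--Ursescu theorem or, for LMIs, at least for an improvement to Sturm's order.

The purpose of this article is to show that both hopes fail, and to find what is true for LMIs. We prove that every order greater than $1/2$ improves to $1$, while every rational number in $]0,1/2]$ is the best order of some LMI. For matrices of size $n\ge5$, the infimum $\gamma_n$ of the positive best orders satisfies
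\[
33^{-(n^2+3)}\le\gamma_n\le 2^{-n(n-4)/10}.
\]
The second inequality is our main result. It is obtained from LMIs which satisfy a global \emph{Lipschitz} error bound. Thus the order of subregularity gives no control over the order of directional regularity.

The reason for the quadratic exponent is that the multipliers which govern directional regularity obey a rank constraint, although the system itself is convex. We fit a quadratic number of successive squarings into one Gram matrix of prescribed rank. Repeated squaring is the classical source of bad exponents \cite{Stu,Kol}. The idea that one matrix product contains quadratically many scalar products, up to terms of higher order, is due to Strassen \cite{Str}. Here the unwanted terms must remain negligible throughout the chain of squarings, and we achieve this by a triangular arrangement. The estimate in the opposite direction is an application of the effective \L ojasiewicz inequality of Kurdyka and Spodzieja \cite{KS}. Explicit exponents for error bounds of rank-constrained affine sets were obtained by Chen, Sun and Zhang \cite{CSZ}. We know of no earlier estimate of the directional order of LMIs.

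The article is organized as follows. Section 2 fixes the notation. In Section 3, we characterize directional regularity of an LMI and derive restrictions on its order. Section 4 contains the examples and the hardness result. Section 5 deals with sensitivity analysis, and the last section with concluding remarks.

\section{Notations and Preliminaries}

We denote by $\Sy^n$ the space of real symmetric $n\times n$ matrices and by $K=\Sy^n_+$ the cone of positive semidefinite matrices. Vectors and matrices carry the Euclidean (Frobenius) norm, and $\R^m\times\Sy^n$ carries the norm $\|(x,y)\|=\|x\|+\|y\|$. The open ball with center $z$ and radius $\delta$ is $\Ba(z,\delta)$, its conic hull is $\cone\Ba(z,\delta)$, and $\rge$ stands for the range. The distance to the empty set is $+\infty$. We write $a\asymp b$ when each of the two quantities is at most a constant multiple of the other.

An \emph{LMI of size $n$} is a multifunction $G:\R^m\rightrightarrows\Sy^n$, $m\ge1$, of the form
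\[
G(x)=B+Ax-K,
\]
where $A:\R^m\to\Sy^n$ is linear and $B\in K$. Its graph is closed and convex, and
\[
G^{-1}(y)=\{x:\ B+Ax-y\in K\},\qquad d(y,G(x))=d(B+Ax-y,K).
\]
The reference point is always $(0,0)$. Any other point of the graph is reduced to this one by a translation, which only changes $B$.

\begin{definition}[{\cite[Definition 2.1]{NTT}}]\label{def}
Let $\gamma\in\,]0,1]$ and $(u,v)\in\R^m\times\Sy^n$. One says that $G$ is \emph{$\gamma$-regular in the direction $(u,v)$} if there are $\tau,\delta>0$ such that
\[
d(x,G^{-1}(y))\le\tau\, d(y,G(x))^\gamma
\]
whenever $\|(x,y)\|<\delta$, $(x,y)\in\cone\Ba((u,v),\delta)$ and $d(y,G(x))\le\delta\|(x,y)\|^{1/\gamma}$.
\end{definition}

The \emph{best order} $\ord(G;u,v)$ is the supremum of such $\gamma$. It is $0$ if there is none.

With a direction $(u,v)$ we associate
\[
W=Au-v,\qquad E=\{\zeta\in\ker B:\ \langle W\zeta,\zeta'\rangle=0\ \text{ for all }\zeta'\in\ker B\},\qquad r=\dim E.
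\]
We call $r$ the \emph{corank} of the direction. The tangent cone to $K$ at $B$ is denoted by $T$. It consists of the symmetric matrices whose quadratic form is nonnegative on $\ker B$.

We use the following standard facts of semialgebraic geometry \cite{BCR}. A function defined by minimizing a polynomial over a semialgebraic family of nonempty compact sets is semialgebraic. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial. A positive semialgebraic function on $]0,t_0[$ is equivalent, as $t\downarrow0$, to $ct^a$ with $c>0$ and $a$ rational. We also need the next result.

\begin{theorem}[{Kurdyka and Spodzieja \cite{KS}; see also \cite[(KS$_2$)]{KSS}}]\label{KS}
Let $F:\R^k\to\R^j$ be a polynomial mapping of degree $D\ge1$ with $F^{-1}(0)\neq\emptyset$. There is $c>0$ such that
\[
\|F(z)\|\ge c\left(\frac{d(z,F^{-1}(0))}{1+\|z\|^2}\right)^{D(6D-3)^{k-1}}\quad\text{for all }z\in\R^k.
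\]
\end{theorem}

\section{Characterizations and Bounds for the Directional Order}

For $Z\in K$, set
\[
\mu(Z)=\inf\{\|A^*\Lambda\|:\ \Lambda\in K,\ \|\Lambda\|=1,\ \Lambda Z=0\},\qquad \inf\emptyset=+\infty.
\]
When $Z=B+Ax-y$, this is the coderivative slope of $G$ at $(x,y)$. The first lemma is a version for LMIs of the coderivative characterization in \cite[Section 5]{NTT}. We include a direct proof.

\begin{lemma}\label{slope}
Let $p\ge1$. Then $G$ is $1/p$-regular in the direction $(u,v)$ if and only if there are $c,\varepsilon>0$ such that
\begin{equation}\label{mu}
\mu(B+tW')\ge ct^{p-1}\quad\text{whenever}\quad 0<t<\varepsilon,\ \ \|W'-W\|<\varepsilon,\ \ B+tW'\in K.
\end{equation}
\end{lemma}

\begin{proof}
For the necessity, let $\tau,\delta$ be as in Definition \ref{def}. Fix $u'\ne0$ with $(1+\|A\|)\|u'-u\|<\delta/3$, and fix $0<\kappa<\min\{\delta/3,\delta\|u'\|^p\}$. Suppose that $\|W'-W\|<\delta/3$, $0<t<\delta/(\|(u,v)\|+\delta)$ and $Z=B+tW'\in K$. Let $\Lambda\in K$ satisfy $\|\Lambda\|=1$ and $\Lambda Z=0$. Put
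\[
x=tu',\qquad y=t(Au'-W')+\kappa t^p\Lambda .
\]
Then $(x,y)/t\in\Ba((u,v),\delta)$ and $\|(x,y)\|<\delta$. As $B+Ax-y=Z-\kappa t^p\Lambda$, we have $d(y,G(x))\le\kappa t^p\le\delta\|x\|^p$. Hence there is $x'\in G^{-1}(y)$ with $\|x'-x\|\le\tau\kappa^{1/p}t$. From
\[
0\le\langle\Lambda,B+Ax'-y\rangle=\langle A^*\Lambda,x'-x\rangle-\kappa t^p
\]
we get $\|A^*\Lambda\|\ge\tau^{-1}\kappa^{1-1/p}t^{p-1}$, which gives (\ref{mu}).

For the sufficiency, take $\delta\in\,]0,1/2[$ so small that
\[
(2+\|A\|+2\|A\|/c)\,\delta<\varepsilon,
\]
and also $\delta\le\|(u,v)\|/2$ if $(u,v)\ne(0,0)$. Consider $(x,y)\in\cone\Ba((u,v),\delta)$ with
\[
0<\|(x,y)\|<\delta^2,\qquad \rho:=d(y,G(x))\le\delta\,(1+\|(u,v)\|)^{-p}\|(x,y)\|^p .
\]
We can write $(x,y)=t(u',v')$ with $(u',v')\in\Ba((u,v),\delta)$ and $\|(u',v')\|\ge\delta/2$. Thus $0<t<2\delta$ and $\rho\le\delta t^p$. Set $\sigma=ct^{p-1}/2$ and $\varphi=d(y,G(\cdot))$, and let $z$ minimize the continuous coercive function $\varphi+\sigma\|\cdot-x\|$. Then
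\[
\varphi(z)+\sigma\|z-x\|\le\rho .
\]
Suppose that $\varphi(z)>0$. The projection of $B+Az-y$ onto $K$ has the form $Z=B+Az-y+\varphi(z)\Lambda$, where $\Lambda\in K$, $\|\Lambda\|=1$ and $\Lambda Z=0$. The function $\varphi$ is differentiable at $z$ with gradient $-A^*\Lambda$, so minimality gives $\mu(Z)\le\|A^*\Lambda\|\le\sigma$. On the other hand,
\[
\Big\|\frac{Z-B}{t}-W\Big\|\le(1+\|A\|)\delta+\frac{\|A\|\rho}{\sigma t}+\frac{\rho}{t}<\varepsilon ,
\]
and this contradicts (\ref{mu}). Therefore $z\in G^{-1}(y)$. Since $\rho\le t^p$, we conclude that $d(x,G^{-1}(y))\le\rho/\sigma\le(2/c)\rho^{1/p}$.
\end{proof}

If $W\notin T$, no matrix $B+tW'$ with $t>0$ and $W'$ near $W$ lies in $K$. Then (\ref{mu}) is vacuous and $G$ is $1$-regular in the direction $(u,v)$.

Suppose now that $W\in T$. Decompose $\R^n$ orthogonally into $\rge B$, the complement of $E$ in $\ker B$, and $E$. In adapted orthonormal coordinates,
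\[
B=\begin{pmatrix}B_{11}&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
W=\begin{pmatrix}W_{11}&W_{12}&W_{13}\\W_{21}&W_{22}&0\\W_{31}&0&0\end{pmatrix},
\]
where $B_{11}$ and $W_{22}$ are positive definite. Empty blocks are allowed. For matrices $P,Q$ with $r$ columns and the appropriate numbers of rows, put
\[
V=V(t,P,Q)=\begin{pmatrix}tP\\Q\\I_r\end{pmatrix},\qquad P_0=-B_{11}^{-1}W_{13}.
\]
When $r\ge1$, define for $\varepsilon,t\ge0$
\[
h_\varepsilon(t)=\min\big\{\|A^*(V\Xi V^\top)\|:\ \|P-P_0\|^2+\|Q\|^2\le\varepsilon^2,\ \ \Xi\in\Sy^r_+,\ \ \tr\Xi=r\big\}.
\]
The matrices $V\Xi V^\top$ have rank at most $r$. This is the rank constraint mentioned in the introduction.

\begin{lemma}\label{gram}
Let $W\in T$ and $p\ge1$. If $r=0$, then $G$ is $1$-regular in the direction $(u,v)$. If $r\ge1$, then $G$ is $1/p$-regular in this direction if and only if
\begin{equation}\label{h}
\liminf_{t\downarrow0}\ t^{1-p}h_\varepsilon(t)>0\quad\text{for some }\varepsilon>0.
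\end{equation}
\end{lemma}

\begin{proof}
Let $t>0$ and write a vector of $\ker(B+tW')$ as $(t\xi,\zeta_2,\zeta_3)$. The first two block rows, divided by $t$, read
\[
\begin{pmatrix}B_{11}+tW'_{11}&W'_{12}\\ tW'_{21}&W'_{22}\end{pmatrix}
\begin{pmatrix}\xi\\ \zeta_2\end{pmatrix}
=-\begin{pmatrix}W'_{13}\\W'_{23}\end{pmatrix}\zeta_3 .
\]
At $(t,W')=(0,W)$ the matrix on the left is invertible, and the solution is $\xi=P_0\zeta_3$, $\zeta_2=0$. Hence, for $(t,W')$ near $(0,W)$ with $t>0$, we have $\ker(B+tW')\subseteq\rge V(t,P,Q)$, where $(P,Q)\to(P_0,0)$ as $(t,W')\to(0,W)$.

If $r=0$, this kernel is trivial and (\ref{mu}) holds with $p=1$. If $r\ge1$, every $\Lambda\in K$ with $\Lambda(B+tW')=0$ equals $V\Xi V^\top$ with $\Xi=\Lambda_{33}\in\Sy^r_+$. Since $V$ is bounded and contains the block $I_r$, we have $\|V\Xi V^\top\|\asymp\tr\Xi$ uniformly. Thus (\ref{h}) implies (\ref{mu}).

Conversely, let $H$ be formed by the first two block rows and columns of $B+tW$. It is positive definite for small $t>0$, because the Schur complement of its first block is $tW_{22}+O(t^2)$. Given $P,Q$, set
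\begin{equation}\label{Z}
U=\begin{pmatrix}tP\\Q\end{pmatrix},\qquad
Z(t,P,Q)=\begin{pmatrix}I\\-U^\top\end{pmatrix}H\begin{pmatrix}I&-U\end{pmatrix}
=\begin{pmatrix}H&-HU\\-U^\top H&U^\top HU\end{pmatrix}.
\end{equation}
Then $Z\in K$ and $\ker Z=\rge V$. Moreover,
\[
\frac{HU}{t}=\begin{pmatrix}B_{11}P+tW_{11}P+W_{12}Q\\ tW_{21}P+W_{22}Q\end{pmatrix}.
\]
So $(Z-B)/t$ is a polynomial in $(t,P,Q)$, and its value at $(0,P_0,0)$ is $W$. Applying (\ref{mu}) to $W'=(Z-B)/t$ and using $V\Xi V^\top Z=0$, we obtain (\ref{h}).
\end{proof}

\begin{theorem}\label{upper}
Let $G$ be an LMI of size $n$, let $(u,v)$ be a direction of corank $r$, and put $\bar\gamma=\ord(G;u,v)$.
\begin{itemize}
\item[(i)] If $\bar\gamma>0$, then $G$ is $\gamma$-regular in this direction exactly for $0<\gamma\le\bar\gamma$. Moreover, $\bar\gamma$ is either $1$ or a rational number in $]0,1/2]$.
\item[(ii)] One has $\bar\gamma<1$ if and only if $W\in T$ and there is $\Lambda_0$ with
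\begin{equation}\label{point}
\Lambda_0\in K,\qquad\tr\Lambda_0=1,\qquad\rge\Lambda_0\subseteq E,\qquad A^*\Lambda_0=0.
\end{equation}
\item[(iii)] If $\bar\gamma>0$, then $\bar\gamma\ge33^{-(nr+3)}$.
\end{itemize}
\end{theorem}

\begin{proof}
If $W\notin T$ or $r=0$, then (\ref{mu}) holds for every $p\ge1$ and all the assertions are clear. Assume that $W\in T$ and $r\ge1$. The function $h_\varepsilon(t)$ is continuous and semialgebraic in $(\varepsilon,t)$, and nonincreasing in $\varepsilon$. When $\bar\gamma>0$, Lemma \ref{gram} provides $\varepsilon_0,t_0>0$ such that
\begin{equation}\label{pos}
h_\varepsilon(t)>0\quad\text{for}\quad0<\varepsilon\le\varepsilon_0,\ \ 0<t\le t_0 .
\end{equation}

(i). For each $\varepsilon\in\,]0,\varepsilon_0]$ we have $h_\varepsilon(t)\asymp t^{a(\varepsilon)}$ as $t\downarrow0$, with a rational $a(\varepsilon)\ge0$. There is also a nontrivial polynomial identity
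\[
\sum_{i,j}c_{ij}(\varepsilon)\,t^ih_\varepsilon(t)^j=0 .
\]
After decreasing $\varepsilon_0$, the coefficients $c_{ij}(\varepsilon)$ do not all vanish for any $\varepsilon\in\,]0,\varepsilon_0]$. Two different terms must then have the same order $i+ja(\varepsilon)$ in $t$. So $a(\varepsilon)$ takes finitely many values, and has a minimum $\bar a$. By Lemma \ref{gram}, $G$ is $1/p$-regular exactly when $p\ge1+\bar a$.

If $h_\varepsilon(0)>0$, then $a(\varepsilon)=0$. If $h_\varepsilon(0)=0$, a minimizer $(P,Q,\Xi)$ at $t=0$ shows that $h_\varepsilon(t)=O(t)$, whence $a(\varepsilon)\ge1$. Thus $\bar a=0$ or $\bar a\ge1$.

(ii). By (i) and Lemma \ref{gram}, $\bar\gamma=1$ if and only if $h_\varepsilon(0)>0$ for some $\varepsilon>0$. By continuity, this is equivalent to $h_0(0)>0$, which says that (\ref{point}) has no solution.

(iii). Let $R$ be an $r\times r$ matrix of variables, and consider
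\[
F(t,P,Q,R,\sigma_1,\sigma_2)=
\begin{pmatrix}
A^*(VRR^\top V^\top)\\ \|R\|^2-r\\ \|P-P_0\|^2+\|Q\|^2+\sigma_1^2-\varepsilon_0^2\\ \sigma_2^2-t(t_0-t)
\end{pmatrix}.
\]
This is a polynomial mapping of degree at most $6$ in $nr+3$ variables. The last three components vanish on a compact set, on which $0\le t\le t_0$. The minimum of $\|F\|$ on the section of this set at $t$ is $h_{\varepsilon_0}(t)$. If $F$ has no zero, then $h_{\varepsilon_0}(0)>0$ and $\bar\gamma=1$. Otherwise, by (\ref{pos}), all its zeros lie in the hyperplane $t=0$. Theorem \ref{KS} then gives $h_{\varepsilon_0}(t)\ge ct^{6\cdot33^{nr+2}}$ for small $t>0$. Therefore $1/\bar\gamma\le1+6\cdot33^{nr+2}\le33^{nr+3}$.
\end{proof}

\begin{remark}
As a test for order one, assertion (ii) is the form that known first-order directional conditions \cite{BS,G13} take for LMIs. Assertion (i) shows that the same test decides every order $\gamma>1/2$.
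\end{remark}

\section{Examples with Prescribed Directional Order}

All the LMIs constructed in this section satisfy, for some $C>0$,
\begin{equation}\label{EB}
\|x\|\le C\,d(0,G(x))\quad\text{for all }x\in\R^m.
\end{equation}
In other words, $G^{-1}(0)=\{0\}$ and a global Lipschitz error bound holds.

We start with a general construction. Let $q,r\ge1$ and $n=1+q+r$. Let $s$ be a linear form on $\R^{q\times r}$, and let $\ell$ be a linear mapping from $\R^{q\times r}\times\Sy^q$ to a Euclidean space. Assume that
\begin{itemize}
\item[\textbf{(H$_1$)}] $\ell(0,I_q)=0$;
\item[\textbf{(H$_2$)}] there is $(Q,S)\in\ker\ell$ with $s(Q)=1$.
\end{itemize}
Put $\Phi(Q)=\ell(Q,QQ^\top)$. Using blocks of sizes $1,q,r$ and the first basis vector $e_1$ of $\R^r$, define
\[
B=\begin{pmatrix}1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
W=\begin{pmatrix}0&0&-e_1^\top\\0&I_q&0\\-e_1&0&0\end{pmatrix},
\]
\begin{equation}\label{L}
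L=\Big\{\Lambda\in\Sy^n:\ \ \Lambda_{33}=\frac{\tr\Lambda_{33}}{r}I_r,\quad\Lambda_{13}e_1=s(\Lambda_{23}),\quad\ell(\Lambda_{23},\Lambda_{22})=0\Big\}.
\end{equation}
Let $A$ be an injective linear mapping with range $L^\perp$, so that $\ker A^*=L$, and let $G(x)=B+Ax-K$. We use the direction $(u,v)=(0,-W)$. It has corank $r$, and $W\in T$.

\begin{lemma}\label{real}
Under {\rm(H$_1$)} and {\rm(H$_2$)}, the LMI $G$ satisfies {\rm(\ref{EB})}. It is $1/p$-regular in the direction $(0,-W)$ if and only if $p\ge2$ and there is $c>0$ such that
\begin{equation}\label{loj}
\|\Phi(Q)\|\ge c\,s(Q)^{p-1}\quad\text{for all $Q$ near $0$ with }s(Q)>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi:\Sy^n\to\Sy^{n-1}$ delete the first row and column. Since $\Pi B=0$, we have
\[
d(0,G(x))\ge d(\Pi Ax,\Sy^{n-1}_+).
\]
The right-hand side is continuous and positively homogeneous in $x$. To prove (\ref{EB}), it suffices to show that it vanishes only at $x=0$.

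Suppose that $\Pi Ax\in\Sy^{n-1}_+$. By (H$_1$), $\diag(0,I_q,I_r)\in L$. Hence $\tr\Pi Ax=0$, and so $\Pi Ax=0$. Next, every vector of $\R^n$ is the first row of some element of $L$. Indeed, the only entry of the first row occurring in (\ref{L}) is $\Lambda_{13}e_1$, and (H$_2$) allows it to take any value. As $Ax$ is orthogonal to $L$ and supported on the first row and column, $Ax=0$. Thus $x=0$.

We now apply Lemma \ref{gram}, where $P_0=e_1^\top$. The matrix $\Lambda=V\Xi V^\top$ has the blocks
\[
\Lambda_{33}=\Xi,\qquad\Lambda_{13}=tP\Xi,\qquad\Lambda_{23}=Q\Xi,\qquad\Lambda_{22}=Q\Xi Q^\top .
\]
The seminorm $\|A^*\cdot\|$ is equivalent to the sum of the residuals of the equations in (\ref{L}), since both have kernel $L$. Replacing $\Xi$ by $I_r$ in the last two residuals changes them by $O(\|\Xi-I_r\|)$. Consequently, for bounded $(t,P,Q)$ and $\tr\Xi=r$,
\[
\|A^*\Lambda\|\asymp\Delta:=\|\Xi-I_r\|+|tPe_1-s(Q)|+\|\Phi(Q)\| .
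\]

Suppose that (\ref{h}) holds, and take $\Xi=I_r$ and $P=P_0$. The choice $Q=0$ gives $\Delta=t$, so $p\ge2$. The choice $t=s(Q)$ gives $\Delta=\|\Phi(Q)\|$, so (\ref{loj}) holds.

Conversely, assume $p\ge2$ and (\ref{loj}). For small $\varepsilon$ and $t$ we have $Pe_1\ge1/2$. If $s(Q)\le t/4$, then $\Delta\ge t/4\ge t^{p-1}/4$. Otherwise $\Delta\ge c(t/4)^{p-1}$. This proves (\ref{h}).
\end{proof}

Our main result follows from a suitable choice of $\ell$.

\begin{theorem}\label{main}
Let $n\ge5$ and $1\le r\le2(n-2)/5$ be integers. There are an LMI $G$ of size $n$ satisfying {\rm(\ref{EB})}, a direction $(0,v)$ of corank $r$ and an integer $N$ such that
\[
\ord(G;0,v)=\frac1{1+2^N},\qquad N\ge\frac{r(n-2)}2-\frac{5r^2}8\ge\frac{r(n-2)}4 .
\]
\end{theorem}

\begin{proof}
Put $q=n-1-r$, and let $J$ consist of $r$ integers nearest to $q+1$. We index the rows of $q\times r$ matrices by $1,\dots,q$ and their columns by $J$. Consider the set of unordered pairs
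\[
\mathcal I=\big\{\{i,k\}:\ 1\le i<k\le q,\ \ i+k\in J\big\},\qquad N=|\mathcal I| .
\]
At least $(q-1-|l-q-1|)/2$ pairs have a given sum $l$, and $\sum_{l\in J}|l-q-1|=\lfloor r^2/4\rfloor$. Hence
\[
N\ge\frac{r(q-1)}2-\frac{r^2}8=\frac{r(n-2)}2-\frac{5r^2}8\ge\frac{r(n-2)}4>0 .
\]

Call $|k-i|$ the \emph{width} of $\{i,k\}$, and list the pairs of $\mathcal I$ as $\alpha_1,\dots,\alpha_N$ in order of nondecreasing width. For $z\in\R^N$ we write $z_{\alpha_j}=z_j$, and we set
\[
\omega_j(z)=\max_{j\le a\le N}|z_a|,\qquad z_{N+1}=\omega_{N+1}(z)=0 .
\]
For $S\in\Sy^q$ and $\alpha=\{i,k\}$ we write $S_\alpha=S_{ik}$. Define a $q\times r$ matrix $M(z)$ and quadratic forms $g_1,\dots,g_N$ by
\[
M(z)_{il}=\begin{cases}z_{\{i,l-i\}}&\text{if }\{i,l-i\}\in\mathcal I,\\0&\text{otherwise,}\end{cases}
\qquad\qquad g_j(z)=\big(M(z)M(z)^\top\big)_{\alpha_j}.
\]
Finally, let $\Psi=(\Psi_1,\dots,\Psi_N)$, where $\Psi_j(z)=g_j(z)-z_{j+1}$. The next three claims show that $\Psi$ behaves like a chain of $N$ squarings.

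\begin{claim}\label{c1}
There is $C>0$ such that $|g_j(z)-z_j^2|\le C\|z\|\,\omega_{j+1}(z)$ for all $z$ and all $1\le j\le N$.
\end{claim}
Let $\alpha_j=\{i,k\}$ with $i<k$. In the sum $g_j(z)=\sum_{l\in J}M(z)_{il}M(z)_{kl}$, the index $l=i+k$ contributes $z_j^2$. An index $l=i+k+\nu$ with $\nu\ne0$ contributes either zero or
\[
z_{\{i,k+\nu\}}\,z_{\{k,i+\nu\}} .
\]
The widths of these two pairs are $|k-i+\nu|$ and $|k-i-\nu|$. The larger one equals $k-i+|\nu|$ and exceeds the width of $\alpha_j$. Thus one of the two factors is some $z_a$ with $a>j$, and the claim follows.

\begin{claim}\label{c2}
There is $c>0$ such that $\|\Psi(z)\|\ge c\,|z_1|^{2^N}$ for all $z$ near $0$.
\end{claim}
Suppose that $\|z\|\le1$ and $\rho:=\|\Psi(z)\|\le1$. By Claim \ref{c1}, $z_j^2\le\rho+(1+C)\omega_{j+1}$. Therefore
\[
\omega_j^2\le z_j^2+\omega_{j+1}^2\le\rho+(2+C)\,\omega_{j+1}.
\]
Starting from $\omega_{N+1}=0$, backward induction gives $\omega_j\le C_j\,\rho^{2^{-(N+1-j)}}$ with constants $C_j$. The case $j=1$ proves the claim.

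\begin{claim}\label{c3}
There is an analytic curve $z(t)$ with $z(0)=0$ and $z_1(t)=t$ such that
\[
\Psi(z(t))=(0,\dots,0,z_N(t)^2),\qquad z_N(t)^2\asymp t^{2^N}\quad\text{as }t\downarrow0 .
\]
\end{claim}
By Claim \ref{c1}, $\Psi_N(z)=z_N^2$. This settles the case $N=1$. If $N\ge2$, the Jacobian of $(\Psi_1,\dots,\Psi_{N-1})$ with respect to $(z_2,\dots,z_N)$ at $0$ is $-I$. The implicit function theorem gives an analytic curve through $0$, with $z_1=t$, on which these components vanish. On this curve, for $1\le j\le a\le N-1$,
\[
|z_{a+1}|=|g_a(z)|\le\omega_j^2+C\|z\|\,\omega_{j+1}.
\]
Take the maximum over $a$. For small $t>0$ we have $C\|z\|\le1/2$, and so $\omega_{j+1}\le2\omega_j^2$. In particular $\omega_2<\omega_1$, whence $\omega_1=t$. Iterating, we find $z_N(t)^2=O(t^{2^N})$. The reverse estimate is Claim \ref{c2}.

\medskip
It remains to define $\ell$ and $s$. Let $\pi:\R^{q\times r}\to\R^N$ be given by $(\pi Q)_{\{i,k\}}=Q_{i,i+k}$ for $\{i,k\}\in\mathcal I$, $i<k$. Then $\pi M(z)=z$. Set
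\[
s(Q)=(\pi Q)_1,\qquad
\ell(Q,S)=\Big(Q-M(\pi Q),\ \big(S_{\alpha_j}-(\pi Q)_{j+1}\big)_{1\le j\le N}\Big).
\]
Condition (H$_1$) holds because only off-diagonal entries of $S$ occur. Condition (H$_2$) holds with $Q=M(1,0,\dots,0)$ and $S=0$. For bounded $Q$ and $z=\pi Q$, we have $\|QQ^\top-M(z)M(z)^\top\|=O(\|Q-M(z)\|)$, so that
\[
\|\Phi(Q)\|\asymp\|Q-M(z)\|+\|\Psi(z)\| .
\]
By Claims \ref{c2} and \ref{c3}, relation (\ref{loj}) holds exactly when $p-1\ge2^N$. Lemma \ref{real}, with $v=-W$, completes the proof.
\end{proof}

Let $\gamma_{n,r}$ be the infimum of the positive best orders, over all LMIs of size $n$ and all directions of corank at most $r$. The number $\gamma_n$ of the introduction is $\gamma_{n,n}$.

\begin{corollary}\label{cor}
For $n\ge5$ and $1\le r\le n$,
\[
33^{-(nr+3)}\le\gamma_{n,r}\le2^{-r(n-4)/10}.
\]
The same bounds hold if the infimum is restricted to LMIs satisfying {\rm(\ref{EB})}.
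\end{corollary}

\begin{proof}
The first inequality is Theorem \ref{upper}(iii). Let $r_0=\lfloor2(n-2)/5\rfloor\ge1$. For $r\le r_0$, the second inequality follows directly from Theorem \ref{main}. For $r>r_0$, apply that theorem with corank $r_0$. Since $|r_0-2(n-2)/5|\le4/5$, it gives
\[
N\ge\frac{(n-2)^2}{10}-\frac58\Big(r_0-\frac{2(n-2)}5\Big)^2\ge\frac{n(n-4)}{10}\ge\frac{r(n-4)}{10}.\qedhere
\]
\end{proof}

When the size is not restricted, directions of corank one are enough to encode quadratic systems.

\begin{lemma}\label{quad}
Let $\Psi:\R^k\to\R^j$ be a polynomial mapping of degree at most $2$ with $\Psi(0)=0$. Let $s$ be a linear form on $\R^k$ which is not a linear combination of the components of $\Psi$. Then there are an LMI of size $2k+2$ satisfying {\rm(\ref{EB})} and a direction of corank one with the following property. The LMI is $1/p$-regular in this direction if and only if $p\ge2$ and, for some $c>0$,
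\[
\|\Psi(\xi)\|\ge c\,s(\xi)^{p-1}\quad\text{for all $\xi$ near $0$ with }s(\xi)>0 .
\]
If $\Psi$ and $s$ have rational coefficients, rational data for the LMI and the direction can be computed in polynomial time.
\end{lemma}

\begin{proof}
Write $\Psi(\xi)=D(\xi,\xi\xi^\top)$, with $D$ linear on $\R^k\times\R^{k\times k}$. Take $q=2k$ and $r=1$. For $Q=(\xi,\xi')\in\R^{2k}$ and $S\in\Sy^{2k}$ with upper right $k\times k$ block $S'$, put
\[
\ell(Q,S)=(\xi-\xi',D(\xi,S')),\qquad s(Q)=s(\xi).
\]
Condition (H$_1$) is clear. If (H$_2$) failed, the form $(\xi,S')\mapsto s(\xi)$ would vanish on $\ker D$, and so would be a linear combination of the components of $D$. Substituting $S'=\xi\xi^\top$ would contradict the assumption on $s$. Since $\|\Phi(Q)\|\asymp\|\xi-\xi'\|+\|\Psi(\xi)\|$ on bounded sets, Lemma \ref{real} gives the equivalence. A rational basis of $L^\perp$ is obtained from the equations (\ref{L}) by Gaussian elimination.
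\end{proof}

\begin{theorem}\label{spectrum}
The set of positive best orders, over LMIs of all sizes and all directions, is
\[
\{1\}\cup\big(\mathbb Q\,\cap\,]0,1/2]\big).
\]
Each rational number in $]0,1/2]$ occurs for an LMI satisfying {\rm(\ref{EB})} and a direction of corank one.
\end{theorem}

\begin{proof}
One inclusion is Theorem \ref{upper}(i). The order $1$ occurs whenever $B$ is positive definite. The order $1/2$ is given by Lemma \ref{quad} with $k=1$, $\Psi(\xi)=\xi-\xi^2$ and $s(\xi)=\xi$.

Any remaining value is $1/(1+a/b)$ with integers $a>b\ge1$. On $\R^a$, take
\[
\Psi(\xi)=\big((\xi_{i+1}-\xi_1\xi_i)_{1\le i<a},\ \xi_a\big),\qquad s(\xi)=\xi_b .
\]
Near $0$, induction gives $\xi_i=\xi_1^i+O(\|\Psi(\xi)\|)$. Hence $|\xi_1|^a=O(\|\Psi(\xi)\|)$ and $|s(\xi)|=O(\|\Psi(\xi)\|^{b/a})$. On the curve $\xi_i=t^i$, $t>0$, we have $\|\Psi\|=s^{a/b}$. So the exponent $a/b$ is optimal, and $s$ is not a linear combination of the components of $\Psi$. Lemma \ref{quad} applies.
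\end{proof}

By Theorem \ref{upper}, regularity of an order $\gamma>1/2$ is decided by testing $W\in T$ and the single semidefinite feasibility problem (\ref{point}). For smaller orders we have the following.

\begin{theorem}\label{hard}
Fix $\gamma\in\,]0,1/2]$. Deciding whether an LMI with rational data is $\gamma$-regular in a given rational direction is coNP-hard. This remains true for instances which satisfy {\rm(\ref{EB})}, have corank one, and have best order either $0$ or $1/2$.
\end{theorem}

\begin{proof}
Given positive integers $a_1,\dots,a_k$, it is NP-complete to decide whether $\sum_ia_i\sigma_i=0$ for some signs $\sigma_i=\pm1$ (the partition problem \cite{Karp}). Apply Lemma \ref{quad} to
\[
\Psi(\xi_0,\dots,\xi_k)=\Big((\xi_0-\xi_i^2)_{1\le i\le k},\ \sum_{i=1}^ka_i\xi_i\Big),\qquad s(\xi)=\xi_0 .
\]
The only linear forms in the span of these components are the multiples of the last one, so the assumption on $s$ holds.

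If suitable signs exist, $\Psi$ vanishes at $(t,\sigma_1\sqrt t,\dots,\sigma_k\sqrt t)$ for all $t>0$, and the best order is $0$.

Otherwise, let $\xi_0>0$ and $\rho=\|\Psi(\xi)\|\le1$. Choose $\sigma_i=\pm1$ with $\xi_i=\sigma_i|\xi_i|$. Then $|\xi_i-\sigma_i\sqrt{\xi_0}|\le\sqrt\rho$ for $1\le i\le k$, and
\[
\sqrt{\xi_0}\le\Big|\sum_ia_i\sigma_i\Big|\sqrt{\xi_0}\le\rho+\sqrt\rho\,\sum_ia_i .
\]
Hence $\xi_0=O(\rho)$, and the best order is $1/2$.
\end{proof}

\section{Applications to the Sensitivity of Semidefinite Programs}

For $f\in\R^m$, consider the parameterized problem
\[
(\mathcal P_y)\qquad\min_x\ \langle f,x\rangle\quad\text{s.t.}\quad y\in G(x).
\]
The sensitivity analysis in \cite{NTT} rests on two consequences of regularity of order one in a direction $(u,v)$ with $Au-v\in T$. First, along every path $y(t)=tv+o(t)$ there are feasible points $tu+o(t)$ \cite[Lemma 6.1]{NTT}. Second, $v\in\inte(\rge A-T)$ if $v\ne0$ \cite[Lemma 6.2]{NTT}. For LMIs, Theorem \ref{upper}(i) allows the order one to be replaced there by any $\gamma>1/2$. The next proposition applies to all the examples of Section 4, and shows that the threshold $1/2$ is exact.

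\begin{proposition}
Suppose that $Au-v\in T$ and $\ord(G;u,v)\le1/2$. Then $v\notin\inte(\rge A-T)$, and there is a path $y(t)=tv+O(t^2)$ such that $(\mathcal P_{y(t)})$ is infeasible for all $t>0$.
\end{proposition}

\begin{proof}
Take $\Lambda_0$ as in (\ref{point}). It is orthogonal to $B$, to $W$ and to $\rge A$, hence also to $v=Au-W$. The nonzero form $\langle\Lambda_0,\cdot\rangle$ is nonpositive on $\rge A-T$ and vanishes at $v$. This proves the first assertion. For $y(t)=tv+t^2\Lambda_0$ and any $x$, we have $\langle\Lambda_0,B+Ax-y(t)\rangle=-t^2\|\Lambda_0\|^2<0$. This proves the second.
\end{proof}

An order smaller than one still controls the Lagrange multipliers. Recall that a \emph{multiplier} of $(\mathcal P_y)$ at a feasible point $x$ is a matrix $\Lambda\in K$ with $\Lambda(B+Ax-y)=0$ and $A^*\Lambda=f$.

\begin{proposition}
\begin{itemize}
\item[(i)] Let $G$ be $1/p$-regular in the direction $(u,v)$. If $x(t)=tu+o(t)$ is feasible for $y(t)=tv+o(t)$, then all multipliers of $(\mathcal P_{y(t)})$ at $x(t)$ are $O(t^{1-p})$ as $t\downarrow0$.
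\item[(ii)] This bound is attained by the LMIs constructed in Theorem \ref{main}. Namely, there are $f$ and an analytic path $y(t)=tv+O(t^2)$ such that, for small $t>0$, the point $x=0$ solves $(\mathcal P_{y(t)})$ and has a unique multiplier $\Lambda(t)$, with $\|\Lambda(t)\|\asymp t^{-2^N}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i). By Lemma \ref{slope}, every multiplier satisfies $\|f\|=\|A^*\Lambda\|\ge ct^{p-1}\|\Lambda\|$ for small $t>0$.

(ii). Let $z(t)$ be the curve of Claim \ref{c3}. With $Z$ as in (\ref{Z}), put
\[
V_t=V(t,e_1^\top,M(z(t))),\quad Z_t=Z(t,e_1^\top,M(z(t))),\quad y(t)=B-Z_t,\quad\Lambda(t)=\frac{V_tV_t^\top}{z_N(t)^2}.
\]
By the proof of Lemma \ref{gram}, $y(t)$ is analytic, $y(t)=-tW+O(t^2)$, $Z_t\in K$ and $\ker Z_t=\rge V_t$. By Claim \ref{c3}, $\|\Lambda(t)\|\asymp t^{-2^N}$. The same claim shows that $\Lambda(t)$ satisfies all the scalar equations in (\ref{L}) except the last one, whose residual is $1$. Hence $\Lambda(t)-\Lambda(t')\in L=\ker A^*$ for small $t,t'>0$, and $f:=A^*\Lambda(t)$ does not depend on $t$.

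Thus $\Lambda(t)$ is a multiplier at $x=0$. This point is optimal, since $\langle f,x\rangle=\langle\Lambda(t),Z_t+Ax\rangle\ge0$ for every feasible $x$. Any multiplier at $0$ has the form $V_t\Xi V_t^\top$ and differs from $\Lambda(t)$ by an element of $L$. The first equation in (\ref{L}) forces $\Xi$ to be a multiple of $I_r$, so the difference is a multiple of $\Lambda(t)$. As $\Lambda(t)\notin L$, the difference is zero.
\end{proof}

\section{Conclusions}

For linear matrix inequalities, directional H\"older metric regularity of order greater than $1/2$ is Lipschitz directional regularity. At and below $1/2$, every positive rational number occurs as a best order, and the property is coNP-hard to recognize. In size $n$ the worst positive order is $2^{-\Theta(n^2)}$, even in the presence of a global Lipschitz error bound. We have not determined the constant in this exponent. Corollary \ref{cor} places the lower and upper limits of $n^{-2}\log_2(1/\gamma_n)$ between $1/10$ and $\log_233$.

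\begin{thebibliography}{99}

\bibitem{Rob} Robinson, S.M.: Regularity and stability for convex multivalued functions. Math. Oper. Res. \textbf{1}, 130--143 (1976)

\bibitem{Urs} Ursescu, C.: Multifunctions with convex closed graph. Czechoslovak Math. J. \textbf{25}, 438--441 (1975)

\bibitem{BS} Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)

\bibitem{DR} Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings, second edn. Springer, New York (2014)

\bibitem{FQ} Frankowska, H., Quincampoix, M.: H\"older metric regularity of set-valued maps. Math. Program. \textbf{132}, 333--354 (2012)

\bibitem{LP} Lee, J.H., Pham, T.-S.: Openness, H\"older metric regularity and H\"older continuity properties of semialgebraic set-valued maps. arXiv:2004.02188 (2020)

\bibitem{Stu} Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. \textbf{10}, 1228--1248 (2000)

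\bibitem{DW} Drusvyatskiy, D., Wolkowicz, H.: The many faces of degeneracy in conic optimization. arXiv:1706.03705 (2017)

\bibitem{Lou} Louren\c co, B.F.: Amenable cones: error bounds without constraint qualifications. arXiv:1712.06221 (2017)

\bibitem{NLL} Nishijima, M., Li, G., Louren\c co, B.F.: Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013 (2026)

\bibitem{AI} Arutyunov, A.V., Izmailov, A.F.: Directional stability theorem and directional metric regularity. Math. Oper. Res. \textbf{31}, 526--543 (2006)

\bibitem{G13} Gfrerer, H.: On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs. Set-Valued Var. Anal. \textbf{21}, 151--176 (2013)

\bibitem{G14} Gfrerer, H.: On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs. Set-Valued Var. Anal. \textbf{22}, 79--115 (2014)

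\bibitem{NTT} Ngai, H.V., Tron, N.H., Th\'era, M.: Directional H\"older metric regularity. arXiv:1508.01930 (2015)

\bibitem{Kol} Koll\'ar, J.: An effective \L ojasiewicz inequality for real polynomials. Period. Math. Hungar. \textbf{38}, 213--221 (1999)

\bibitem{Str} Strassen, V.: Relative bilinear complexity and matrix multiplication. J. Reine Angew. Math. \textbf{375/376}, 406--443 (1987)

\bibitem{KS} Kurdyka, K., Spodzieja, S.: Separation of real algebraic sets and the \L ojasiewicz exponent. Proc. Amer. Math. Soc. \textbf{142}, 3089--3102 (2014)

\bibitem{CSZ} Chen, R., Sun, D., Zhang, L.: On error bounds for rank-constrained affine matrix sets. arXiv:2510.01709 (2025)

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

\bibitem{KSS} Kurdyka, K., Spodzieja, S., Szlachci\'nska, A.: Metric properties of semialgebraic mappings. arXiv:1412.5088 (2014)

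\bibitem{Karp} Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85--103. Plenum, New York (1972)

\end{thebibliography}

\end{document}
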